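# Contraction-based Control Without the Metric: Polynomial-Time Tracking and the Hardness of Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction metrics certify exponential tracking of nonlinear systems, but they are found by imposing a matrix inequality over the whole state space. We show that, for control, this search is unnecessary. Suppose a smooth Itô system admits a contraction metric, or merely that some controller tracks all of its noise-free trajectories exponentially. Then one explicit controller achieves global mean-square tracking with polynomial expected computation per sampling period. It never computes a metric, loses an arbitrarily small fraction in rate and overshoot, and has an order-optimal noise gain. It uses a logarithmic preview of the target. For neural dynamics on a bounded region, it is a recurrent network of polynomial size. In contrast, three tasks need exponentially many evaluations of the dynamics even when a well-conditioned metric exists: evaluating a metric at one point, tracking with a constant factor less preview, and estimating the state.

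**Index Terms:** Contraction theory, stochastic control, computational complexity, observers for nonlinear systems.

## I. Introduction

A stability guarantee is useful only if the controller behind it can be computed. Contraction theory [2] reduces nonlinear tracking and estimation to a convex search for a metric [1], [3]. The Neural Stochastic Contraction Metric of Tsukamoto, Chung, and Slotine [1] carries this out for Itô systems by sampling the metric and fitting a neural network, with parallel constructions for control and estimation. The search is convex but infinite-dimensional, and a grid covering an $n$-dimensional state space has exponentially many points. This leaves a basic question. When a well-conditioned metric exists, can the system be controlled, or its state estimated, at a cost polynomial in $n$?

In this paper, we show that the answer is yes for control and no for estimation.

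1. Every smooth system whose trajectories can all be tracked exponentially can be tracked in polynomial time, with essentially the same rate and overshoot, at every noise level (Theorem 1). The controller has a neural realization of polynomial size (Corollary 1).
2. This cannot be achieved by learning the metric, since evaluating one at a single point is intractable (Theorem 2).
3. The preview used by the controller is of optimal order (Theorem 3).
4. Estimation is intractable even under the contraction condition of [1] with a constant metric (Theorem 4).

The controller stores an approximate future trajectory. When the measured state departs from it, the controller moves its initial point to that state in small steps, each a convex feasibility problem. A shadowing argument keeps every step feasible and avoids any factor exponential in the horizon.

#### Related Work

Control contraction metrics were introduced in [3]. Learned metrics are certified by sampling or interval bounds over the state space [1], [4], [5], without a bound polynomial in $n$. Polynomial-size neural Lyapunov functions are known under small-gain structure [6].

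Predictive control can exploit incremental stabilizability without knowing its certificate [7], provided that nonconvex programs are solved globally. The closest results on derivative-based solvers are [8] and [9]. Westenbroek *et al.* [8] assume uniformly stabilizable linearizations together with matching and growth conditions. They show that stationary points can fail to stabilize without these conditions, and describe the general problem as largely open. Roulet *et al.* [9] prove global convergence of iterative LQR when the discrete input Jacobian is surjective, as for suitably sampled feedback linearizable systems. Their constants can be exponential in the horizon. Apart from smoothness, Theorem 1 needs only the stabilizability assumption of [8]. We know of no earlier polynomial bound for this class.

Several ingredients are borrowed. Newton's method for uniformly surjective maps goes back to Graves [10] and was quantified in [11], [12]. Continuation appears in motion planning [13], and updating an inexact plan at each sample is the idea of real-time iteration [14]. Summing responses to past disturbances is in the spirit of nonlinear system level synthesis [15]. Necessary differential conditions for tracking appear in [16], and our lower bounds use the resisting-oracle method [17].

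## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|p|=\max\{|z|,|v|\}$ for a pair $p=(z,v)\in\mathbb R^n\times\mathbb R^m$, $\|\cdot\|$ for induced norms, and $\operatorname{sym}(A)=(A+A^\top)/2$. We count real operations, including comparisons, square roots, and exponentials. We also count *queries*, each of which returns the vector field and its Jacobian at one point. Computation delay is neglected.

### A. Tracking Problem

Consider a system and a target trajectory,
$$dx=f(x,u,t)\,dt+G(x,t)\,d\mathcal W,\qquad \dot x_d=f(x_d,u_d,t),\tag{1}$$
where $\mathcal W$ is a Wiener process independent of $x(0)$, $G$ is Lipschitz in $x$, and $\|G\|_F\le g$. The controller need not know $G$ or $g$. Put $\tilde x=x-x_d$, $\tilde u=u-u_d$, and
$$F(p,t)=f(x_d(t)+z,u_d(t)+v,t)-f(x_d(t),u_d(t),t).$$
Let $DF$ be the Jacobian in $p$.

**Assumption 1.** For some $L\ge1$ and all $p,p',t,t'$,
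$$\|DF(p,t)\|\le L,\qquad \|DF(p,t)-DF(p',t')\|\le L(|p-p'|+|t-t'|).$$

Since $F(0,t)=0$, this gives
$$|F(p,t)|\le L|p|,\qquad |F(p,t)-F(p,t')|\le L|p||t-t'|.\tag{2}$$

A *path* on $[a,b]$ is a pair $p=(z,v)$ with $z$ Lipschitz and $v$ bounded and measurable. Its *defect* is $d(p)=\dot z-F(p,t)$. It is a *solution* if $d(p)=0$. Inequalities between functions are understood almost everywhere.

**Assumption 2.** There are $R\ge1$ and $\alpha\in(0,L]$ with the following property. For every solution $p^*$ on any interval $[a,b]$ and every $\xi\in\mathbb R^n$, some path $q=(\zeta,\nu)$ satisfies
$$\dot\zeta=DF(p^*,t)q,\qquad \zeta(a)=\xi,\qquad |q(t)|\le Re^{-\alpha(t-a)}|\xi|.\tag{3}$$

### B. Contraction Metrics and Stabilizability

Assumption 2 is necessary for exponential tracking of all trajectories, and it follows from the usual certificates.

**Proposition 1.** Under Assumption 1, each of the following implies Assumption 2.

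(a) *Trackability.* For every solution $p^*$ on $[a,b]$ and every sufficiently small $\xi$, some solution $p$ has $z(a)=z^*(a)+\xi$ and $|p-p^*|\le Re^{-\alpha(t-a)}|\xi|$. The constants $R,\alpha$ are unchanged.

(b) *A contraction metric.* There are a $C^1$ metric $M(x,t)$ with $\mu_0I\preceq M\preceq\chi\mu_0I$, $\mu_0>0$, and a Borel gain $K(x,u,t)$ with $\|K\|\le\bar k$, such that
$$\dot M+2\operatorname{sym}\big(M(f_x+f_uK)\big)\preceq-2\alpha M\quad\forall x,u,t,\tag{4}$$
where $\dot M=M_t+\sum_iM_{x_i}f_i$. Here $R=\sqrt\chi\max\{1,\bar k\}$.

(c) *Bounded linear-quadratic cost*, as in [8]. Along every solution on every $[a,b]$, the linear system in (3) has
$$\min_\nu\Big\{|\zeta(b)|^2+\int_a^b(|\zeta|^2+|\nu|^2)\,dt\Big\}\le c|\xi|^2,$$
where $c\ge1$. Here $\alpha=1/(2c)$ and $R=\sqrt2(Lc)^{3/2}$.

*Proof.* (a) Let $p_\theta$ correspond to $\theta\xi$. The quotients $(p_\theta-p^*)/\theta$ obey the bound in (3) and the integrated linear equation up to $O(\theta)$. Take a weak-$*$ limit point in $L^\infty$ as $\theta\downarrow0$. It satisfies the equation by linearity, and the bound because balls are closed and convex.

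(b) With $\nu=K\zeta$, the function $\zeta^\top M\zeta$ decays at rate $2\alpha$.

(c) Since $|\frac d{dt}|\zeta|^2|\le2L(|\zeta|^2+|\nu|^2)$, the Riccati matrix satisfies $I/(2L)\preceq P\preceq cI$. The optimal input obeys $|\nu|\le Lc|\zeta|$ and gives $\frac d{dt}\zeta^\top P\zeta\le-|\zeta|^2\le-\zeta^\top P\zeta/c$. ∎

**Remark 1.** The control condition of [1, Thm. 2], imposed for all targets and restricted to $x=x_d$, implies (4) with $K=-B^\top M$, where $B=f_u$. Rescaling $u$ gives $R=\sqrt\chi$ at a polynomial increase of $L$.

### C. Shadowing

Assumptions 1 and 2 are in force through the end of Sec. III.

**Lemma 1.** For a solution $p^*$ on $[a,b]$, a vector $\xi$, and a bounded measurable $r$, some path $q$ satisfies $\dot\zeta=DF(p^*,t)q+r$, $\zeta(a)=\xi$, and
$$|q(t)|\le Re^{-\alpha(t-a)}|\xi|+R\int_a^te^{-\alpha(t-t')}|r(t')|\,dt'.\tag{5}$$

*Proof.* By linearity, assume $\xi=0$. Take a partition $(a_i)$ of mesh $\theta$. Sum the paths given by (3) on $[a_i,b]$ with initial values $\int_{a_{i-1}}^{a_i}r$, each extended by zero to the left. The sum satisfies the integrated equation up to $O(\theta)$, and (5) up to the factor $e^{\alpha\theta}$. Pass to a weak-$*$ limit as in Proposition 1(a). ∎

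**Lemma 2.** Let $T\ge1$ and $\Gamma=2RT$. Let $p$ be a path on $[a,b]$ with $b-a\le2T$, $|d(p)|\le\eta$, and $12L\Gamma^2\eta\le1$. Then some solution $p^*$ satisfies $|p^*-p|\le2\Gamma\eta$.

*Proof.* We first show that a solution $\bar p$ within $4\Gamma\eta$ of $p$ on a subinterval $[a,c]$ yields one within $2\Gamma\eta$. Put $p^0=p$ and $p^{i+1}=p^i+q^i$, where $q^i$ comes from Lemma 1 along $\bar p$ with $\xi=0$ and $r=-d(p^i)$. Then
$$d(p^{i+1})=F(p^i,t)+DF(\bar p,t)q^i-F(p^i+q^i,t).$$
Suppose $|d(p^j)|\le2^{-j}\eta$ for $j\le i$. Then $|q^j|\le2^{-j}\Gamma\eta$, so $p^i$ and $p^{i+1}$ lie within $6\Gamma\eta$ of $\bar p$. Hence
$$|d(p^{i+1})|\le6L\Gamma\eta\cdot2^{-i}\Gamma\eta\le2^{-i-1}\eta.$$
The $p^i$ therefore converge uniformly to a solution within $2\Gamma\eta$ of $p$.

Now continue this solution for time $1/(2L)$ using the input of $p$. By Grönwall's inequality, it stays within $e^{1/2}(2\Gamma\eta+\eta/2)\le4\Gamma\eta$ of $p$. Starting from $z(a)$ and alternating the two operations, we reach $b$ in finitely many steps. ∎

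## III. Metric-Free Control in Polynomial Time

Fix $\varepsilon\in(0,1/2]$ and the sampling period $\Delta=1/L$. Let $T$ be the least multiple of $\Delta$ with $T\ge1+2\ln R/(\varepsilon\alpha)$, and set
$$\beta=\Big(1-\frac\varepsilon2\Big)\alpha,\quad \lambda=(1-\varepsilon)\alpha,\quad \gamma=\frac{\varepsilon\alpha}{6L},\quad \Gamma=2RT,\quad \kappa=\frac{\gamma}{2\Gamma}.$$
Then
$$\gamma\le\tfrac1{12},\qquad \kappa\le\gamma/4,\qquad Re^{-(\alpha-\beta)T}\le1.\tag{6}$$

### A. Convex Correction of a Plan

On $[a,b]$, let $\omega(t)=e^{-\beta(t-a)}$ and $\|\phi\|_\omega=\operatorname{ess\,sup}|\phi|/\omega$. A *plan* is a path with nodes $a=\tau_0<\dots<\tau_J=b$ such that $z$ is affine and $v$ is constant on each cell $[\tau_j,\tau_{j+1})$. A subscript $j$ denotes the value at $\tau_j$. The last node carries only a state value.

The routine $\mathrm{Correct}(p,w,s,S,N)$ moves the initial state of a plan by $w$. Here $s$ bounds $|w|$, $S$ sets the scale of the plan, and $N$ is the number of steps. Put
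$$\eta=\frac{\kappa S}N,\qquad h=\frac{\kappa}{200L^2RN},\qquad \rho(t)=\frac{Rs}Ne^{-\alpha(t-a)}+\Gamma\eta\,\omega(t).$$
The routine bisects cells until each has length at most $h$. It then performs $N$ updates $p\leftarrow p+q$, where $q=(\zeta,\nu)$ is a plan on the same grid satisfying the convex constraints
$$\zeta_0=w/N,\qquad |q_j|\le\rho(\tau_j),\qquad |\mathcal R_j(q)|\le\tfrac12\eta\,\omega_j,\tag{7}$$
$$\mathcal R_j(q)=\frac{(z+\zeta)_{j+1}-(z+\zeta)_j}{\tau_{j+1}-\tau_j}-F(p_j,\tau_j)-DF(p_j,\tau_j)q_j.$$
If $S=0$, it returns $p$ unchanged.

**Lemma 3.** Suppose that $b-a\le2T$ and
$$|w|\le s\le S,\qquad N\ge64LR^2S/\kappa,\qquad \|p\|_\omega\le RS,\qquad \|d(p)\|_\omega\le\eta.$$
Then every problem (7) is feasible. The output $p'$ satisfies $z'(a)=z(a)+w$ and
$$|p'(t)-p(t)|\le Rse^{-\alpha(t-a)}+0.6\gamma S\omega(t),\qquad \|d(p')\|_\omega\le0.6\eta.\tag{8}$$
The cost is polynomial in $n,m,L,R,T,N,1/\kappa$, and $1/h_{\min}$, where $h_{\min}$ is the shortest cell length.

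*Proof.* Assume $S>0$.

*Step 1: size of the iterates.* A plan satisfying (7) has $|q(t)|\le\rho(\tau_j)\le e^{\alpha h}\rho(t)$ on cell $j$. Also,
$$N\rho(t)=Rse^{-\alpha(t-a)}+\tfrac12\gamma S\omega(t),\qquad e^{\alpha h}\le1+\kappa/(100R).$$
Summing at most $N$ updates gives the first bound in (8). In particular, every iterate has $\|p\|_\omega\le3RS$.

Put $\sigma=\rho(a)$, so that $\rho\le\sigma\omega$. The choices of $N$ and $h$ give
$$\sigma\le\frac{2RS}N=\frac{2R\eta}\kappa,\qquad L\sigma\le\frac\kappa{32R},\qquad 12L\Gamma^2\eta\le1,\qquad L^2RSh=\frac\eta{200}.\tag{9}$$
If an iterate has $|\dot z|\le4LRS\omega_j$ on cell $j$, then (2) gives, on that cell,
$$|F(p(t),t)-F(p_j,\tau_j)|\le7L^2RSh\,\omega_j=0.035\,\eta\,\omega_j.\tag{10}$$

*Step 2: feasibility with a margin.* Suppose the current iterate has $\|d(p)\|_\omega\le\eta$. Then $|\dot z|\le(3LRS+\eta)\omega\le4LRS\omega$, so (10) applies. Let $p^*$ be the solution from Lemma 2. Apply Lemma 1 along $p^*$ with $\xi=w/N$ and $r=-d(p)$. The resulting path satisfies $|q^*|\le\rho$, because $e^{-\alpha(t-t')}\omega(t')\le\omega(t)$ for $t'\le t$.

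Let $\langle\cdot\rangle$ denote the mean over cell $j$, and define $\zeta_j=\zeta^*(\tau_j)$ and $\nu_j=\langle\nu^*\rangle$. The first two constraints in (7) hold since $\rho$ decreases. Averaging the equations for $z$ and $\zeta^*$ cancels the defect and gives
$$\begin{aligned}\mathcal R_j(q)={}&\big\langle F(p,t)-F(p_j,\tau_j)\big\rangle+\big\langle(DF(p^*,t)-DF(p_j,\tau_j))q^*\big\rangle\\&+DF(p_j,\tau_j)(\langle q^*\rangle-q_j).\end{aligned}$$
By (9) and (10), the three terms divided by $\omega_j$ are bounded respectively by
$$0.035\eta,\qquad L(2\Gamma\eta+4LRSh+h)\sigma\le\frac\eta{16}+\frac{3\eta}{200},\qquad Lh(L\sigma+\eta)\le\frac{3\eta}{200}.$$
Thus $|\mathcal R_j(q)|\le\eta\omega_j/4$.

*Step 3: computation.* Divide $q_j$ and $\mathcal R_j$ by $S\omega_j$. The first two constraints in (7) then define a product $\mathcal C$ of a point and Euclidean balls of radius at most $2R$. The scaled residuals $\hat{\mathcal R}_j$ form an affine map whose linear part has norm at most $A_0=2/h_{\min}+L$. The function
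$$\Phi=\tfrac12\sum_j\max\{|\hat{\mathcal R}_j|-\kappa/(4N),\,0\}^2$$
is convex with an $A_0^2$-Lipschitz gradient. By Step 2, its minimum on $\mathcal C$ is zero. After $i$ projected gradient steps with step size $A_0^{-2}$, we have $\Phi\le A_0^2(\operatorname{diam}\mathcal C)^2/(2i)$ [18, Thm. 3.1]. Hence (7) holds once $i\ge(4NA_0\operatorname{diam}\mathcal C/\kappa)^2$. This is polynomial, since $J\le2T/h_{\min}$.

*Step 4: the new defect.* Let $q$ satisfy (7). By (9), $L\sigma^2\le\eta/16$. Taylor's formula shows that the slope of $z+\zeta$ on cell $j$ differs from $F(p_j+q_j,\tau_j)$ by at most $(\frac12+\frac1{32})\eta\omega_j$. This slope is therefore at most $4LRS\omega_j$, and (10) applies to $p+q$. It follows that
$$|d(p+q)|\le0.57\,\eta\,\omega_j\le0.6\,\eta\,\omega(t).$$
This restores the hypothesis of Step 2 and proves the second bound in (8). ∎

### B. Stability and Computational Cost

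**Algorithm 1.** Start with $S_{-1}=0$, $b=T$, and the zero plan on $[0,b]$. Zero plans have the sampling times as nodes. At each time $t_k=k\Delta$:

1. Restrict the plan $p=(z,v)$ to $[t_k,b]$. Set $w_k=\tilde x(t_k)-z(t_k)$ and $s_k=|w_k|$.
2. Set $S_k=(e^{-\beta\Delta}S_{k-1}+s_k)/(1-2\gamma)$ and $N_k=\lceil64LR^2(1+S_k)/\kappa\rceil$.
3. Replace $p$ by $\mathrm{Correct}(p,w_k,s_k,S_k,N_k)$.
4. If $b=t_k+T$, put $S'=e^{-\beta T}S_k$, append the plan $\mathrm{Correct}(0,z(b),(1-\gamma)S',S',N_k)$ computed on $[b,b+T]$, and increase $b$ by $T$.
5. Apply $u=u_d+v$ on $[t_k,t_{k+1})$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 gives, for every initial state, every $g\ge0$, and all $t\ge0$,
$$E\big[|(\tilde x,\tilde u)(t)|^2\big]^{1/2}\le(1+\varepsilon)Re^{-(1-\varepsilon)\alpha t}E\big[|\tilde x(0)|^2\big]^{1/2}+\frac{33R\sqrt L}{\alpha}\,g.\tag{11}$$
It reads the target at most $2T$ ahead. Given $x(0)$, its expected number of operations and queries in each sampling period is at most a universal polynomial in
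$$n,\ m,\ L,\ R,\ 1/\alpha,\ 1/\varepsilon,\ g,\ |\tilde x(0)|.$$

*Proof.* Put $\eta_k=\kappa S_k/N_k$ and $\omega(t)=e^{-\beta(t-t_k)}$. We show by induction that, after line 4,
$$z(t_k)=\tilde x(t_k),\quad \|p\|_\omega\le RS_k,\quad |z(b)|\le S_k\omega(b),\quad \|d(p)\|_\omega\le\tfrac23\eta_k.\tag{12}$$

Let $\bar S=e^{-\beta\Delta}S_{k-1}$, so that $\bar S+s_k=(1-2\gamma)S_k$. In the current weight, the inherited plan has
$$\|p\|_\omega\le R\bar S,\qquad |z(b)|\le\bar S\omega(b),\qquad \|d(p)\|_\omega\le\tfrac23e^{-\beta\Delta}\eta_{k-1}.$$
All three quantities vanish for $k=0$. Up to a rounding factor in $[1/1.01,1]$, $\eta_k$ is a fixed multiple of $S_k/(1+S_k)$. Moreover,
$$\frac{e^{-\beta\Delta}S_{k-1}}{1+S_{k-1}}\le\frac{\bar S}{1+\bar S}\le\frac{S_k}{1+S_k}.$$
Thus $\|d(p)\|_\omega\le\eta_k$, and Lemma 3 applies in line 3. Using (6) and $b-t_k\ge T$, its output satisfies
$$\|p\|_\omega\le R(\bar S+s_k)+0.6\gamma S_k\le(R-0.4\gamma)S_k,$$
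$$|z(b)|\le(\bar S+s_k+0.6\gamma S_k)\omega(b)\le(1-\gamma)S_k\omega(b).$$
Lemma 3 therefore also applies in line 4. On the appended interval $[b,b+T]$, it gives
$$|p(t)|\le\big(R(1-\gamma)e^{-(\alpha-\beta)(t-b)}+0.6\gamma\big)S_k\omega(t).$$
The coefficient is at most $R-0.4\gamma$ throughout, and at most $1-0.4\gamma$ at $b+T$. Both calls leave a defect of at most $0.6\eta_k\omega$. This proves (12).

Next, define
$$\Xi_k=\sup_{t\in[t_k,t_{k+1}]}\Big|\int_{t_k}^tG\,d\mathcal W\Big|.$$
The plant and the plan share their initial state and input on this interval. Since $L\Delta=1$, Grönwall's inequality gives
$$|\tilde x-z|\le e\,(\Xi_k+\Delta\eta_k)\le3\Xi_k+\gamma S_k/100.$$
The same bound holds for $s_{k+1}$. We have $(1+\gamma/30)/(1-2\gamma)\le e^{3\gamma}\le1+\varepsilon$ and $3\gamma=(\beta-\lambda)\Delta$. With $\beta\Delta\le1$, this yields
$$S_{k+1}\le e^{-\lambda\Delta}S_k+\frac{3\Xi_k}{1-2\gamma},\qquad S_0=\frac{|\tilde x(0)|}{1-2\gamma}.\tag{13}$$
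For $t\in[t_k,t_{k+1})$, (12) gives $|(\tilde x,\tilde u)(t)|\le(1+\gamma/30)RS_ke^{-\lambda(t-t_k)}+3\Xi_k$. Hence, pathwise,
$$|(\tilde x,\tilde u)(t)|\le(1+\varepsilon)R\Big(e^{-\lambda t}|\tilde x(0)|+3\sum_{j<k}e^{-\lambda(t-t_{j+1})}\Xi_j\Big)+3\Xi_k.\tag{14}$$
Doob's inequality gives $E[\Xi_j^2]\le4g^2/L$. The exponential weights sum to at most $1+1/(\lambda\Delta)\le3L/\alpha$. Minkowski's inequality now gives (11).

Finally, every cell present at $t_k$ was created during the preceding $2T$ time units. By Lemma 3, the cost at $t_k$ is polynomial in the parameters and in the sum of the last $2T/\Delta+1$ values of $S_j$. By (13) and the Burkholder–Davis–Gundy inequality, the $L^r$ norm of $S_j$ given $x(0)$ is at most $C_r(|\tilde x(0)|+g\sqrt L/\alpha)$, where $C_r$ depends only on $r$. Taking $r$ at least the degree of the polynomial completes the proof. ∎

By Proposition 1(a), any rate and overshoot that a controller attains for all trajectories are attained by Algorithm 1 up to $\varepsilon$. This includes competing controllers with unlimited computation and preview.

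**Remark 2.** The proofs use only paths with $|p|\le4RS_k$, apart from the plant trajectory. Suppose the assumptions hold only in a tube $|p|\le\bar r$ and for solutions inside it. Then (14) holds, at polynomial cost, until $4RS_k$ or $|\tilde x|$ first reaches $\bar r$. This covers polynomial dynamics and state-dependent input matrices, whose Jacobians need not be globally bounded.

### C. Neural Network Realization

**Corollary 1.** In Theorem 1, let $f(x,u)$ be a network of affine and tanh units whose size and weights are bounded by $\Sigma$. Let $|(x_d,u_d)|\le\bar r$ with $\bar r\ge1$, and let $\delta\in(0,1)$. There is a recurrent tanh network with $T$-periodic weights, of size polynomial in $\Sigma,L,R,1/\alpha,1/\varepsilon,\bar r$, and $\ln(1/\delta)$, with the following property. Given $x(t_k)$ and samples of the target on $[t_k,t_k+2T]$, it returns an input for which (14) holds with $\delta$ added, as long as $|\tilde x(0)|\le\bar r$ and $\Xi_j\le\bar r$ for all $j<k$.

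*Proof.* Use $s_k=(|w_k|^2+\delta_0^2)^{1/2}$, where $\delta_0$ is a small universal multiple of $\delta\alpha/(RL)$. This adds $O(\delta_0)$ to (13), so $\delta_0\le S_k\le S_{\max}=O(\bar rL/\alpha)$. Use the single value $N=\lceil64LR^2(1+S_{\max})/\kappa\rceil$, a fixed grid, and a fixed number of gradient steps. The proof of (12) still applies, since $e^{-\beta\Delta}\eta_{k-1}\le\eta_k$.

Each of the $T/\Delta$ phases of the algorithm is now a straight-line program of polynomial length. Its operations are affine maps, products, tanh, maxima, reciprocals, and square roots. Indeed, $\tanh'=1-\tanh^2$ gives the Jacobian, and projection onto a ball of radius $r$ is $y\mapsto ry/\sqrt{\max\{|y|^2,r^2\}}$. For some polynomial $P$ in the parameters, all values are at most $2^P$ in modulus, and all divisors and radicands are at least $2^{-P}$. Errors in the operations are thus amplified by at most $2^{\mathrm{poly}}$.

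Each operation is approximated within $2^{-i}$ by a tanh network of size polynomial in $P$ and $i$:

- The identity and the square, hence products, are locally uniform limits of difference quotients of tanh [19].
- The function $\max\{s,0\}$ is the uniform limit of $s(1+\tanh cs)/2$ as $c\to\infty$.
- Reciprocals and square roots follow from the Newton iterations $y\leftarrow y(2-sy)$ and $y\leftarrow y(3-sy^2)/2$, started at $2^{-P}$.

The last three conditions in (12) were proved with slack at least $0.4\gamma S_k$, $0.4\gamma S_k\omega(b)$, and $\eta_k/15$. Each is at least $2^{-\mathrm{poly}}$, so a polynomial choice of $i$ preserves these conditions at every step. The errors in $z(t_k)$ and $S_k$ add a further $O(\delta_0)$ to (13). The total contribution to (14) is $O(RL\delta_0/\alpha)\le\delta$. ∎

The network is built directly from $f$, without training. Its hypothesis on the noise holds with high probability over long horizons, since the exponential martingale inequality gives $\Pr(\Xi_j>\bar r)\le2n\exp(-L\bar r^2/(2ng^2))$.

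## IV. Hardness of Metrics, Short-Preview Control, and Estimation

The systems in this section are noise-free. An algorithm knows the family, but learns about the particular member only through queries and its stated observations. Offline queries are counted. In every family, the Lipschitz constants and the condition number of the metric are polynomial in $n$.

Fix a $C^2$ piecewise polynomial step function $\operatorname{st}:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $\theta\in\{\pm1\}^n$, put
$$\varphi_\theta(\xi)=\prod_{i=1}^n\operatorname{st}(\theta_i\xi_i).$$
Its gradient is $O(\sqrt n)$ and its Hessian is $O(n)$. Its support lies in the open orthant containing $\theta$. Hence one query distinguishes $\varphi_\theta$ from zero for at most one $\theta$.

Explicit formulas do not remove the difficulty. Let $\Psi$ be a formula in conjunctive normal form whose only satisfying assignment is $\theta$. Reading each literal $l$ as $\pm\xi_i$, we have
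$$\varphi_\theta(\xi)=\prod_i\big(\operatorname{st}(\xi_i)+\operatorname{st}(-\xi_i)\big)\prod_{\text{clauses}}\Big(1-\prod_{l\in\text{clause}}\big(1-\operatorname{st}(2l)\big)\Big),\tag{15}$$
and $\theta_i\varphi_\theta=(\operatorname{st}(2\xi_i)-\operatorname{st}(-2\xi_i))\varphi_\theta$. Both expressions can be written from $\Psi$ alone. By the Valiant–Vazirani theorem [20], recovering $\theta$ from every such $\Psi$ in randomized polynomial time implies NP = RP.

We will twice use the following consequence of Young's inequality. If $\dot\delta_1=-\delta_1+\mu^\top\delta_2$, $\dot\delta_2=-\delta_2$, and $|\mu|\le\bar\mu$, then
$$V=\delta_1^2+\bar\mu^2|\delta_2|^2\quad\text{satisfies}\quad\dot V\le-V.\tag{16}$$

### A. Evaluating a Contraction Metric

Consider, with the zero target,
$$\begin{aligned}\dot y_1&=-y_1+2(1+\theta_1)\varphi_\theta(\xi)\sin y_2,\\ \dot y_2&=-y_2+2(1-\theta_1)\varphi_\theta(\xi)\sin y_1,\qquad \dot\xi=u.\end{aligned}\tag{17}$$

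**Theorem 2.** Each system (17) has a constant metric satisfying (4) with $\alpha=1/2$, $\chi=O(n)$, and $\bar k=1$. Suppose that, for every $\theta$, a randomized algorithm returns with probability at least $2/3$ a matrix $\hat M$ such that
$$\tfrac12M(0)\preceq\hat M\preceq2M(0)$$
for some time-invariant metric $M$ satisfying (4), with any positive rate and any gain. Then it makes at least $2^n/6$ queries in the worst case. If the system is given explicitly, no such algorithm runs in polynomial time unless NP = RP.

*Proof.* Take $\theta_1=1$, the other case being symmetric. For existence, apply (16) with $\delta_1=\delta y_1$, $\delta_2=(\delta y_2,\delta\xi)$, $\delta u=-\delta\xi$, and $\bar\mu=O(\sqrt n)$.

Now let $M$ be any admissible metric, and let $P(\xi)$ be the $(y,y)$ block of $M^{-1}$ at $y=0$. Multiply (4) on both sides by $M^{-1}$ and take this block. The gain drops out, leaving
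$$-\sum_iP_{\xi_i}u_i+2\operatorname{sym}\left(\begin{bmatrix}-1&4\varphi_\theta(\xi)\\0&-1\end{bmatrix}P\right)\prec0\quad\forall u.$$
Since $u$ is arbitrary, $P$ is constant. At $\xi=\theta$, the determinant of the left side is $4(P_{11}P_{22}-P_{12}^2-4P_{22}^2)$, which must be positive. Thus $P_{11}>4P_{22}$, and $(\hat M^{-1})_{11}>(\hat M^{-1})_{22}$. The reverse inequality holds when $\theta_1=-1$, so $\hat M$ reveals $\theta_1$.

Fix the algorithm's randomness and run it with $\varphi_\theta$ replaced by zero. If it makes at most $Q$ queries, this run agrees with the true run for all but $Q$ values of $\theta$. Its success probability for uniform $\theta$ is therefore at most $\frac12+Q2^{-n}$, which gives $Q\ge2^n/6$. For explicit systems, use (15), repeat to amplify the success probability, and relabel the variables to recover each bit of $\theta$. ∎

Thus no choice of sampling rule or network architecture makes metric learning polynomial on this class. Theorem 1 nevertheless controls every member in polynomial time.

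### B. Necessity of Preview

**Theorem 3.** For each $n\ge2$, there is a family of systems and targets of dimension $n+2$ satisfying Assumption 1 and (4), with $\alpha=1/2$ and $L,\chi,\bar k$ polynomial in $n$, for which the following holds. Let $\Pi=5+\ln n$ and $k\ge1$. Suppose a deterministic controller observes $x$, reads the target at most $\ln n$ ahead, and makes fewer than $2^{n-1}$ queries by time $k\Pi$. Then, for some member and some nonzero initial error,
$$\sup_{t\le k\Pi}|\tilde x(t)|\ge2^k|\tilde x(0)|.$$

On this family, Algorithm 1 with $\varepsilon=1/2$ has polynomial cost and overshoot, and uses preview $O(\ln n)$.

*Proof.* Take smooth $\Pi$-periodic functions of fixed shape with these properties in one period:

- $c_1$ is supported in $(0,2)$ and equals $1$ on $[\frac12,\frac32]$.
- $c_2$ is supported in $(\Pi-3,\Pi)$ and equals $2$ on $[\Pi-2,\Pi-1]$.
- $c_3\ge0$ is supported in $(\Pi-2,\Pi-1)$ and has integral $2e^\Pi=O(n)$.

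Let $\operatorname{sat}$ be a smooth compactly supported function equal to the identity on $[-1,1]$. Each period has its own vector $\theta\in\{\pm1\}^n$, and during that period
$$\dot y=-y+c_1u_0\begin{bmatrix}0\\1\end{bmatrix}+c_3\varphi_\theta(\xi)\operatorname{sat}(y_2-\theta_1y_1)\begin{bmatrix}1\\\theta_1\end{bmatrix},\qquad\dot\xi=u_1.$$
The target is $y_d=0$, $\xi_d=c_2\theta$, with inputs $u_0=0$, $u_1=\dot c_2\theta$. Assumption 1 holds with polynomial $L$.

To obtain a metric, choose a $C^1$ function $\vartheta(t)\in[-1,1]$ with $|\dot\vartheta|\le4$. Let it change only during $[\frac12,\frac32]$ in each period, where it moves to that period's $\theta_1$. Set $\delta u_0=\dot\vartheta\,\delta y_1$ and $\delta u_1=-\delta\xi$. Then (16) applies with $\delta_1=\delta y_1$, $\delta_2=(\delta y_2-\vartheta\,\delta y_1,\delta\xi)$, and $\bar\mu=O(n^{3/2})$. This gives (4).

For the lower bound, start from $y_1=2^{-k-1}$ with all other states zero. Measure time from the start of the current period. Until time $2$, neither the state nor the preview depends on that period's $\theta$. Until then, answer all queries concerning that period with $\varphi_\theta$ replaced by zero.

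As long as $|\tilde x|\le1/2$, we have $\varphi_\theta=1$ on the support of $c_3$, and $\operatorname{sat}$ acts as the identity. After time $2$, the quantity $y_2-\theta_1y_1$ decays at rate one, whatever the input. Hence
$$y_1(2)=e^{-2}y_1(0),\qquad y_1(\Pi)=e^{2-\Pi}\big[y_1(2)+2e^\Pi\big(y_2(2)-\theta_1y_1(2)\big)\big].$$
The two values of the last expression for $\theta_1=\pm1$ differ by $4|y_1(0)|$. One of them therefore has modulus at least $2|y_1(0)|$. At time $2$, choose a $\theta$ with this first coordinate whose orthant has not been queried. It exists because there are $2^{n-1}$ candidates, and it is consistent with all earlier answers. Answer truthfully from then on.

Either $|\tilde x|$ exceeds $1/2$, or $|y_1|$ at least doubles in each of the $k$ periods and reaches $1/2$. ∎

### C. State Estimation

Let $x=(\xi,y)\in\mathbb R^n\times\mathbb R^{n+1}$, with measurement $y=Cx$ and dynamics $\dot x=f(x)$ given by
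$$\dot\xi=0,\qquad\dot y=-y+H(\xi),\qquad H(\xi)=\big(\xi-\theta\varphi_\theta(\xi),\ \varphi_\theta(\xi)\big).\tag{18}$$

**Theorem 4.** Each system (18) has a constant $W\succ0$, with $\|W\|$ and $\|W^{-1}\|$ polynomial in $n$, such that
$$2\operatorname{sym}(Wf_x-C^\top C)\preceq-W\quad\forall x.\tag{19}$$
Nevertheless, for every $t$ and every randomized estimator making at most $Q$ queries by time $t$, some member has a trajectory with $|x|=\sqrt{n+1}$ on which
$$\Pr\big(|\hat x(t)-x(t)|<1\big)\le(Q+1)2^{-n}.$$
For explicitly given systems, reaching error below $1$ with probability $2/3$ in polynomial time implies NP = RP.

Averaged along segments, (19) is the contraction inequality of [1, Cor. 1] with a constant metric. It makes the observer $\dot{\hat x}=f(\hat x)+W^{-1}C^\top(y-C\hat x)$ converge globally at rate $1/2$, with polynomial overshoot.

*Proof.* With $\Lambda=[\,I\ \ \theta\,]$, we have $\Lambda H(\xi)=\xi$. Thus $\delta_1=\delta\xi-\Lambda\,\delta y$ satisfies $\dot\delta_1=-\delta_1$. Let $\bar H=O(n)$ bound $1$, $\|H_\xi\|$, and $\|\Lambda\|$. Define $W$ by $V=|\delta_1|^2+|\delta y|^2/(2\bar H^2)$. Then
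$$\begin{aligned}\dot V&=-2V+\bar H^{-2}\,\delta y^\top H_\xi(\delta_1+\Lambda\,\delta y)\\&\le-2V+|\delta y||\delta_1|+|\delta y|^2\le-V+2|\delta y|^2,\end{aligned}$$
which is (19).

The point $\xi=\theta$, $y=(0,1)$ is an equilibrium whose measurement does not depend on $\theta$. An estimate with error below $1$ reveals $\theta$ through its signs. Fix the estimator's randomness and run it with $\varphi_\theta$ replaced by zero. It can succeed only for the at most $Q$ vectors whose orthants it queries and the one vector that it outputs. Averaging over $\theta$ gives the bound. The last claim follows from (15). ∎

## V. Analytical Example

We show that the noise term in (11) cannot be improved over the class by more than a universal factor. Let $k\ge1$ and $\ell\ge\max\{1,2(k+1)\alpha\}$, and put $\psi(s)=\sqrt{1+s^2}-1$. With the zero target, consider the following system, on which the input has no effect:
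$$\begin{aligned}dx_0&=-\ell x_0\,dt+g\,d\mathcal W,&\dot x_1&=-\ell x_1+2\ell\psi(x_0),\\ \dot x_{i+1}&=-\ell x_{i+1}+2\ell x_i\quad(1\le i<k),&\dot x_{k+1}&=-\alpha x_{k+1}+2\ell x_k.\end{aligned}$$
Assumption 1 holds with $L=3\ell$.

For a variation of initial norm one, put $m_0=1$ and $m_{i+1}=1+2\ell\int_0^\infty e^{\alpha t}|\delta x_i|\,dt$. Variation of constants gives
$$e^{\alpha t}|\delta x_i|\le m_i,\qquad m_{i+1}\le1+\frac{2\ell}{\ell-\alpha}m_i.$$
Since $(\ell/(\ell-\alpha))^{k+1}\le2$, we get $m_i\le2^{i+2}$. Assumption 2 therefore holds with $R=2^{k+4}$.

In steady state, $x_0$ is Gaussian with variance $g^2/(2\ell)$, so $E[\psi(x_0)]\ge g/\sqrt{\pi\ell}-1$. For $g\ge2\sqrt{\pi\ell}$, it follows that
$$\lim_{t\to\infty}E[x_{k+1}(t)]=\frac{2^{k+1}\ell}{\alpha}E[\psi(x_0)]\ge\frac{R\sqrt L}{50\alpha}\,g$$
under every controller.

## VI. Discussion and Concluding Remarks

For control, the existence of a well-conditioned contraction metric removes the curse of dimensionality, although the metric itself can be intractable. For estimation, the corresponding condition does not. A controller knows the state and can build a path to it from the target, querying the model along the way. An estimator does not know where the model should be queried.

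The bounds are polynomial in the numerical values of $L$, $R$, $1/\alpha$, and the initial error, and the algorithm takes $L,R,\alpha$ as inputs. The degree is large and we have not tried to reduce it. No simulations are reported. The network in Corollary 1 can have very large weights, and hard state or input constraints are not treated. When the additional noise-dependent margin required in [1] holds, its mean-square bound of order $\chi g^2/\alpha$ can be smaller than (11). Section V shows that the extra factor $L/\alpha$ is unavoidable under our weaker hypothesis.

Two questions remain open here: whether a memoryless feedback of polynomial size always suffices given preview, and which additional structure makes global estimation tractable.
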